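# Experimentation on Endogenous Graphs with Two-Sided Effect Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatment changes the interference graph, the total treatment effect can be estimated by measuring effects on treatment-invariant "anchor" edges and carrying them over to the edges that treatment creates. This method requires all randomization units to be equally effective, up to known weights. We ask what anchors can achieve when both ends of an edge contribute an unknown effect. For every bounded-degree anchor subgraph in which no randomization unit is a cut vertex, we determine the minimax error over all designs and estimators, up to constants. It is the sum of an electrical quantity of the anchor subgraph and the average change that treatment causes in a randomization unit's degree. If treatment only moves edges, the error is of order $n^{-1/2}$ on expanders and $n^{-1/6}$ on the three-dimensional torus, and it is bounded away from zero on all planar graphs. Bernoulli randomization with a leave-one-out estimator attains the rate.

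## 1 Introduction

### 1.1 Background

Treating a seller, a creator or a group can change which users interact with it. The effect of a full launch then includes effects along edges that the experiment never shows, because their randomization unit was assigned to control. Wang, Bakhitov and Coey (2024) address this with an *anchor subgraph*, a known set of edges that exist under every assignment. They estimate each user's response to a treated neighbor from that user's anchors, and multiply by an estimate of the user's degree under full treatment.

This allows responses to vary freely across users. It does not allow the treatment to work better for some sellers than for others, except through known weights. On a fixed graph the restriction is unnecessary, since each edge's effect can be estimated separately. On an endogenous graph it is what lets one edge stand in for another.

It is therefore natural to ask when the anchors determine the effect of the new edges if randomization units also differ. The answer depends on the global geometry of the anchor subgraph, which plays no role in the original model.

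### 1.2 Our Contributions

We give a treated edge $(a,r)$ the effect $\beta_a+\gamma_r$, with both terms unknown. For bounded-degree anchor subgraphs $G$ in which no randomization unit is a cut vertex, we prove that the minimax root mean squared error is of order
$$\Lambda(G)+\Delta .$$
Here $\Delta$ bounds the average change in a randomization unit's degree under treatment, and $\Lambda(G)$ is the value of a convex program on $G$.

The term $\Delta$ shows that the two kinds of heterogeneity behave very differently. If treatment can change the degrees of a positive fraction of randomization units, no such anchor subgraph and no design gives consistency.

The term $\Lambda(G)$ governs treatments that move edges while preserving those degrees. Consistent estimation is then possible exactly when the effective resistance between any two sets of linear size tends to zero. This holds on tori of dimension three or more and fails on planar graphs.

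The upper bound comes from a class of leave-one-out estimators, one of which is exactly unbiased when $G$ is connected and $\Delta=0$. The lower bound shows that, in the worst case, outcomes on the newly formed edges cannot improve the rate.

### 1.3 Related Work

The closest work is Wang et al. (2024). We adopt their graphs, edge model, anchors and inverse probability weighting of new edges. Comola and Prina (2021) and Gao (2024) also study networks that respond to treatment, with coefficients common to all units. For known graphs, Harshaw et al. (2023) and Cortez-Rodriguez et al. (2023) give unbiased estimators in linear and low-order models. Kandiros et al. (2026) and Karwa and Airoldi (2026) study minimax risk over designs and estimators, again for a known, fixed graph.

A second literature concerns two-way effects on an exogenous network. Jochmans and Weidner (2019) relate their precision to the graph Laplacian, as do Shah et al. (2016) for pairwise comparisons. Chen et al. (2024) estimate individual entries of an additive matrix by electrical flows, with variance given by effective resistance. A contrast between two and three dimensions also appears in group synchronization (Abbe et al. 2018). Our leave-out correction and our condition on cut vertices follow Kline et al. (2020). Their consistency theory for variance components assumes leverages bounded away from one, and Lemma 4 lets us avoid the analogous assumption.

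Our problem differs from these because the set of entries to be summed is only partly observed, and it is revealed by the same coin flips that serve as instruments. The obstruction behind $\Delta$ is a form of the principal stratification problem (Frangakis and Rubin 2002). We know of no earlier result on endogenous graphs that allows unknown effects on both sides.

### 1.4 Outline of the Paper

Section 2 gives the model, and Section 3 defines $\Delta$ and $\Lambda(G)$. Section 4 constructs the estimators. Section 5 states the minimax theorem and its consequences. Section 6 treats unipartite graphs, and Section 7 concludes. Proofs are in the Appendix.

## 2 Setup

Let $\mathcal A$ and $\mathcal R$ be disjoint sets of $n_a$ analysis units and $n_r$ randomization units. Write $V=\mathcal A\cup\mathcal R$ and $n=|V|$. A design is a distribution for the assignment $\mathbf T\in\{0,1\}^{\mathcal R}$.

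Edges are *$r$-driven*: the edge $(a,r)$ is present when $E_{ar}(T_r)=1$, for an unknown function $E_{ar}:\{0,1\}\to\{0,1\}$. The analyst knows an *anchor subgraph* $G\subset\mathcal A\times\mathcal R$, on which $E_{ar}(0)=E_{ar}(1)=1$. For the other edges, put
$$B_r(t)=\{a: E_{ar}(t)=1,\ (a,r)\notin G\},\qquad b_r(t)=|B_r(t)|.$$

We fix an integer $d$. Every vertex meets between $1$ and $d$ anchor edges. It meets at most $d$ other edges under full treatment, and at most $d$ under full control. In particular, $n_a,n_r\ge n/(d+1)$.

**Definition 1.** In the *two-sided model*, outcomes are
$$y_a=Y_a(\mathbf T)=\alpha_a+\sum_r T_rE_{ar}(T_r)(\beta_a+\gamma_r),$$
where $\alpha_a,\beta_a,\gamma_r\in[-1,1]$ are fixed and unknown.

The analyst observes $\mathbf T$, the realized edges and the outcomes. The target is the total treatment effect (TTE),
$$\mu=\frac1{n_a}\sum_a\big[Y_a(\mathbf 1)-Y_a(\mathbf 0)\big]=\frac1{n_a}\sum_{a,r}E_{ar}(1)(\beta_a+\gamma_r).$$
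The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d$, and on the treatment probability $p$ where one is specified.

*Remark 1.* The case $\gamma\equiv0$ is the model of Wang et al. (2024) with their default weights, which depend only on $a$ and can be absorbed into $\beta_a$. In that case their estimator has error $O(n^{-1/2})$ for every $G$ considered here.

**Examples of heterogeneity bias.** Under independent Bernoulli($p$) assignment, define
$$Z_{ar}=y_a\,\frac{T_r-p}{p(1-p)} .$$
Given all other assignments, $Z_{ar}$ has mean $E_{ar}(1)(\beta_a+\gamma_r)$. If the full-treatment graph were known, summing $Z_{ar}/n_a$ over its edges would estimate $\mu$ with error $O(n^{-1/2})$. The difficulty arises only when endogeneity and two-sided heterogeneity occur together.

**Example 1.** With unit weights, the estimator of Wang et al. averages $Z_{ar}$ over the anchors of $a$. It multiplies this by $\deg_G(a)+p^{-1}\sum_rT_r\mathbb I(a\in B_r(1))$ and averages over $a$. Let $\bar\gamma_a$ be the mean of $\gamma_r$ over the anchors of $a$. Conditioning on the assignments outside those anchors shows that the bias is
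$$\frac1{n_a}\sum_r\sum_{a\in B_r(1)}(\bar\gamma_a-\gamma_r).$$
The TTE is thus understated when treatment leads users toward units on which it works better.

## 3 Measures of Edge Formation and Anchor Connectivity

**Degree drift.** For $\Delta\in[0,d]$, let $\mathcal M(G,\Delta)$ be the set of instances of Section 2 with
$$\frac1{n_r}\sum_r|b_r(1)-b_r(0)|\le\Delta .$$
Taking $\Delta=d$ imposes no restriction. We call the case $\Delta=0$ *rewiring*: treatment changes whom a randomization unit reaches, but not how many. An advertiser with a fixed number of impressions is an example. The degrees of analysis units may still change.

**Anchor connectivity.** For $\phi\in\mathbb R^V$, define $\nabla\phi\in\mathbb R^G$ by $\nabla\phi(a,r)=\phi_a-\phi_r$. Let $L=\nabla^\top\nabla$ be the Laplacian of $G$, and let $\lambda_2$ be its second smallest eigenvalue. Norms without a subscript are Euclidean. The effective resistance between disjoint sets of vertices is
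$$\Omega(U,W)=\sup\{h^2:\ \|\nabla\phi\|\le1,\ \phi=0\text{ on }U,\ \phi=h\text{ on }W\}.$$

**Definition 2.** The *spread* of $G$ is
$$\Lambda(G)=\sup\Big\{\frac1{n^2}\sum_{v,w\in V}\min(1,\|x_v-x_w\|):\ x_v\in\mathbb R^n,\ \sum_{(a,r)\in G}\|x_a-x_r\|^2\le1\Big\}.$$

The spread measures how far typical units can be moved apart while the total squared change along anchors stays bounded. The objective is concave in the Gram matrix of the $x_v$, so this is a convex program. It is related to the unfolding problem of Sun et al. (2006). Taking $x=\mathbf 1_{\mathcal A}/\sqrt{|G|}$, where $\mathbf 1_{\mathcal A}$ is the indicator of $\mathcal A$, gives
$$\Lambda(G)\ge c\,n^{-1/2}.\tag{1}$$

**Cut units.** Let $\rho_r$ be the largest effective resistance in $G-r$ between two anchor neighbors of $r$, with $\rho_r=0$ if there is only one neighbor. We call $r$ a *cut unit* if $\rho_r=\infty$, that is, if deleting $r$ disconnects its component. Write $\operatorname{cut}(G)$ for the number of cut units.

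## 4 A Class of Leave-One-Out TTE Estimators

### 4.1 Estimation Strategy

Set $\theta_a=\beta_a$ and $\theta_r=-\gamma_r$. The vector $Z=(Z_{ar})_{(a,r)\in G}$ then has mean $\nabla\theta$, and
$$n_a\mu=\sum_{(a,r)\in G}(\theta_a-\theta_r)+\sum_r\Big[\sum_{a\in B_r(1)}\theta_a-b_r(1)\theta_r\Big].$$
This suggests fitting $\theta$ to $Z$ by least squares and substituting.

The obstacle is that $B_r(1)$ is seen only when $T_r=1$, and on that event $T_r$ cannot serve as an instrument. For the terms $\theta_a$, we can leave $r$ out of the regression. For $\theta_r$ we cannot. Under rewiring, however, its coefficient $b_r(1)$ is observed in both arms.

### 4.2 Using a Core of the Anchor Subgraph

A *core* is a set $S\subset V$ that lies in one component of $G$, contains an analysis unit, and contains no cut unit. Let $\nu$ be the uniform distribution on $S\cap\mathcal A$. Let $\hat\theta$ minimize $\|Z-\nabla\phi\|$ subject to $\langle\nu,\phi\rangle=0$, and let $\hat\theta^{-r}$ be the same fit on $G-r$. Define
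$$\hat\mu_S=\frac1{n_a}\Bigg[\sum_{(a,r)\in G}Z_{ar}+\sum_{r\in S\cap\mathcal R}\Big(\frac{T_r}{p}\sum_{a\in B_r(1)\cap S}\hat\theta^{-r}_a-b_r(T_r)\,\hat\theta_r\Big)\Bigg].\tag{2}$$
Every term is observed. For $v$ in the component of $S$,
$$\hat\theta_v=\langle i^v,Z\rangle,\qquad i^v=\nabla L^+(\mathbf 1_v-\nu),$$
where $L^+$ is the pseudoinverse. The vector $i^v$ is the unit electrical current from $v$ to $\nu$. Put
$$K(S)=\max_{s\in[-1,1]^S}\Big\|\sum_{v\in S}s_v\,i^v\Big\| .$$

In the first claim below, conditions (a) and (b) make $V$ a core. Condition (c) makes the coefficient of $\hat\theta_r$ nonrandom. The second claim shows that removing poorly connected units from the core trades variance for bias.

**Theorem 1.** *Let assignments be independent Bernoulli($p$), with $0<p<1$.*

1. *If (a) $G$ is connected, (b) $G$ has no cut unit, and (c) $\Delta=0$, then $\hat\mu_V$ is unbiased for $\mu$.*
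2. *For every core $S$ and every instance in $\mathcal M(G,\Delta)$,*
$$\sqrt{\mathbb E(\hat\mu_S-\mu)^2}\le C\Delta+\frac Cn\Big[\sqrt n+K(S)+\Big(\sum_{r\in S\cap\mathcal R}\rho_r^2\Big)^{1/2}+|V\setminus S|\Big].$$

## 5 Minimax Rates

### 5.1 Matching Bounds

Define
$$\mathfrak R(G,\Delta)=\inf_{\text{design},\ \hat\mu}\ \sup_{\mathcal M(G,\Delta)}\sqrt{\mathbb E(\hat\mu-\mu)^2},$$
where the design and the estimator may depend arbitrarily on $G$ and $\Delta$.

**Theorem 2.** *There are constants $c,C,n_0$, depending only on $d$, such that for every $G$ with $n\ge n_0$ and every $\Delta\in[0,d]$,*
$$c\,\big(\Lambda(G)+\Delta\big)\le\mathfrak R(G,\Delta)\le C\Big(\Lambda(G)+\Delta+\frac{\operatorname{cut}(G)}n\Big).$$
*The upper bound is attained under Bernoulli($1/2$) assignment by $\hat\mu_S$, for a core depending only on $G$, or by the estimator $0$ when $\Lambda(G)>1/(40(d+1))$. The lower bound holds even if the analyst is also given the full-control graph.*

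By (1), the bounds match whenever $\operatorname{cut}(G)=O(\sqrt n)$.

The lower bound has two sources. First, the hidden new neighbors of control units cannot be told apart from users with unusual baselines. Information about new edges must therefore travel through $G$, which costs $\Lambda(G)$.

Second, baselines can be arranged so that $\gamma_r$ is visible only when $r$ is in control, while its new edges are visible only when it is treated. The data then cannot show whether helpful or harmful units gain edges, which costs $\Delta$.

### 5.2 The Role of Anchor Geometry

**Corollary 1.** *Consider a sequence with $n\to\infty$ and $\operatorname{cut}(G)=o(n)$. Then $\mathfrak R(G,\Delta)\to0$ if and only if (a) $\Delta\to0$ and (b) for each $\epsilon>0$, the largest effective resistance between two disjoint sets of at least $\epsilon n$ vertices tends to zero.*

**Corollary 2.** *Under rewiring, for $n\ge n_0$:*

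1. *If $G$ has no cut unit and $\lambda_2$ is bounded away from zero, then $\mathfrak R(G,0)\asymp n^{-1/2}$.*
2. *If $G$ is the torus $(\mathbb Z/\ell\mathbb Z)^D$ with its checkerboard bipartition, where $\ell$ is even and $D\ge2$, then $\mathfrak R(G,0)\asymp n^{1/D-1/2}$.*
3. *If $G$ is planar, then $\mathfrak R(G,0)\ge c$.*

Planarity is required only of the anchors, and new edges may join distant units. Persistent ties between adjacent locations are therefore not enough to evaluate a treatment that creates long-range ties.

*Remark 2.* The spectral gap does not determine the rate. Attach both ends of a path of length about $\sqrt n$ to an expander. The resulting graph has $\lambda_2=O(1/n)$, like the two-dimensional torus. Its spread is still $O(n^{-1/2})$, because only that fraction of pairs meets the path.

## 6 Endogenous Unipartite Graphs

Suppose that the same units are randomized and measured, and that edges are directed, with no self-edges. Take $\mathcal A$ and $\mathcal R$ to be two copies of the population, and compute $\Lambda(G)$ and $\operatorname{cut}(G)$ on the resulting bipartite graph. Add a direct effect $\tau_aT_a$, with $|\tau_a|\le1$, to the outcome in Definition 1.

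**Corollary 3.** *Theorems 1 and 2 hold in this setting, with $n_a^{-1}\sum_aZ_{aa}$ added to the estimator (2).*

## 7 Conclusion

Once randomization units differ in effectiveness, having an anchor for each user is no longer enough. Treatment must nearly preserve the degrees of randomization units, and the anchors must be well connected at large scales. Theorem 2 gives the cost of each failure up to constants.

We have not determined the rate when cut units are numerous, as happens when many users have a single anchor. The sharp dependence on a growing degree bound and the limiting distribution of (2) also remain open.

## Appendix: Proofs

Write $\kappa=n\Lambda(G)$, so that $\kappa\ge c\sqrt n$ by (1). We use the following standard facts about a connected graph (Lyons and Peres 2016, Chapters 2 and 3).

- Effective resistance between vertices is a metric, bounded by graph distance.
- The potential $L^+(\mathbf 1_v-\mathbf 1_w)$ is largest at $v$ and smallest at $w$, and these two values differ by $\Omega(v,w)$.
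- Its gradient, the unit current from $v$ to $w$, has squared norm $\Omega(v,w)$ and entries in $[-1,1]$.

In particular, $\|i^v-i^w\|^2=\Omega(v,w)$. Also $\|i^v\|_\infty\le1$, since $i^v$ is an average of unit currents.

### Proof of Theorem 1

Let $\varepsilon=Z-\nabla\theta$ and $\bar\theta_v=\theta_v-\langle\nu,\theta\rangle$, so that $|\bar\theta_v|\le2$. In this proof, sums over $r$ run over $S\cap\mathcal R$.

For $a\in S$, let $j^{ar}$ be the unit current from $a$ to $\nu$ in $G-r$, extended by zero to the edges at $r$. It exists because $r$ is not a cut unit and $\nu$ is supported on $\mathcal A$. Then
$$\hat\theta_r=\bar\theta_r+\langle i^r,\varepsilon\rangle,\qquad\hat\theta_a^{-r}=\bar\theta_a+\langle j^{ar},\varepsilon\rangle .$$
Put
$$\delta_r=b_r(1)-b_r(0),\qquad f^r=\sum_{a\in B_r(1)\cap S}j^{ar},\qquad f^0=\mathbf 1_G+\sum_rf^r-\sum_rb_r(1)\,i^r.$$
Substituting in (2) gives $n_a(\hat\mu_S-\mu)=X_1+X_2+X_3+X_4$, where
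$$X_1=\Big\langle f^0+\sum_r\frac{T_r-p}{p}f^r,\ \varepsilon\Big\rangle,\qquad X_2=\sum_r\frac{T_r-p}{p}\sum_{a\in B_r(1)\cap S}\bar\theta_a,\qquad X_3=\sum_r(1-T_r)\,\delta_r\hat\theta_r .$$
The remainder $X_4$ is nonrandom. It has one term, of size at most $2$, for each non-anchor edge of the full-treatment graph with an endpoint outside $S$. Hence $|X_4|\le2d\,|V\setminus S|$.

The term $X_2$ has mean zero, and so does $X_1$ by Lemma 1. If $S=V$ and $\Delta=0$, then $X_3=X_4=0$. This proves the first claim.

For the second claim, independence gives $\mathbb EX_2^2\le Cn$. To bound $X_1$, apply Lemma 2 and note that the edge sets at different randomization units are disjoint. For any $s_r\in[-1,1]$,
$$\Big\|\sum_rs_rf^r\Big\|\le dK(S)+d^{3/2}\Big(\sum_r\rho_r^2\Big)^{1/2}=:F .$$
Averaging the square over independent random signs gives $\sum_r\|f^r\|^2\le F^2$. Also $\|f^0\|\le\sqrt{|G|}+2F$. Lemma 1 now yields $\mathbb EX_1^2\le C(n+F^2)$.

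For $X_3$, let $g^r$ be $i^r$ with its entries on the edges at $r$ set to zero. Then $|\hat\theta_r-\langle g^r,\varepsilon\rangle|\le C$. So $X_3$ is within $Cn\Delta$ of
$$X_3'=\Big\langle(1-p)\sum_r\delta_rg^r-\sum_r(T_r-p)\,\delta_rg^r,\ \varepsilon\Big\rangle .$$
For any $s_r\in[-1,1]$ we have $\|\sum_rs_r\delta_rg^r\|\le dK(S)+d\sqrt{|G|}$. Random signs and Lemma 1 give $\mathbb E(X_3')^2\le C(n+K(S)^2)$. Adding the four bounds proves the claim. ∎

**Lemma 1.** *The entries of $\varepsilon$ are bounded by $C$. Let $f^0$ and $(f^r)_{r\in\mathcal R}$ be nonrandom vectors in $\mathbb R^G$, with $f^r$ vanishing on the edges at $r$. Then $X=\langle f^0+\sum_r(T_r-p)f^r,\varepsilon\rangle$ satisfies*
$$\mathbb EX=0,\qquad\mathbb EX^2\le C\Big(\|f^0\|^2+\sum_r\|f^r\|^2\Big).$$

*Proof.* Let $N_a=\{r:E_{ar}(1)=1\}$, which has at most $2d$ elements. For an anchor $e=(a,u)$, let $y_a^{(t)}$ be the outcome with $T_u$ set to $t$. Checking both values of $T_u$ gives
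$$\varepsilon_e=\frac{T_u-p}{p(1-p)}\big[(1-p)\,y_a^{(1)}+p\,y_a^{(0)}\big].$$
The bracket is bounded by $1+4d$ and depends only on the assignments in $N_a\setminus\{u\}$.

Thus $X$ is a linear combination of the bounded variables $X_{0,e}=\varepsilon_e$ and $X_{r,e}=(T_r-p)\varepsilon_e$, for $r\ne u$. Each depends only on the assignments in $J=N_a\cup\{r\}$. Each has mean zero given all assignments except $T_u$. If $r\notin N_a\cup\{0\}$, it also has mean zero given all assignments except $T_r$.

Fix another such variable $X_{r',e'}$, with corresponding set $J'$. Then $\mathbb E[X_{r,e}X_{r',e'}]=0$ unless $u\in J'$ and $r\in\{0\}\cup N_a\cup J'$. At most $C$ pairs $(r,e)$ satisfy these conditions. The covariance matrix therefore has bounded absolute row sums, and hence bounded operator norm. ∎

**Lemma 2.** *Let $Q$ be the orthogonal projection of $\mathbb R^G$ onto $\ker\nabla^\top$. For $a,r\in S$, we have $j^{ar}=i^a-Qz^{ar}$, where $z^{ar}$ is supported on the edges at $r$ and $\|z^{ar}\|_\infty\le\rho_r$.*

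*Proof.* We have $\nabla^\top j^{ar}=\nabla^\top i^a$, and $Q$ annihilates gradients. Hence $j^{ar}-i^a=Qj^{ar}$.

Let $L_{-r}$ be the Laplacian of $G-r$, and let $\phi=L_{-r}^+(\mathbf 1_a-\nu)$. Extend $\phi$ to $r$ by its value at one neighbor of $r$. Let $z^{ar}$ be the restriction of $\nabla\phi$ to the edges at $r$. Then $j^{ar}=\nabla\phi-z^{ar}$, so $Qj^{ar}=-Qz^{ar}$. Finally, for neighbors $a',a''$ of $r$,
$$|\phi_{a'}-\phi_{a''}|=\big|\langle\mathbf 1_a-\nu,\ L_{-r}^+(\mathbf 1_{a'}-\mathbf 1_{a''})\rangle\big|\le\rho_r,$$
because the potential in this inner product varies by at most $\rho_r$ over its component. ∎

### Proof of Theorem 2: Upper Bound

If $\kappa>n/(40(d+1))$, the estimator $0$ suffices, since $|\mu|\le4d$. Otherwise take $S_0$ from Lemma 3, and let
$$S=S_0\setminus\{r:\rho_r^2>\kappa\}.$$
This is a core. It has the same analysis units as $S_0$, so $K(S)\le K(S_0)\le C\kappa$. Lemmas 3 and 4 give
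$$|V\setminus S|\le C\kappa+\operatorname{cut}(G),\qquad\sum_{r\in S\cap\mathcal R}\rho_r^2\le C\kappa^2.$$
The bound now follows from Theorem 1. ∎

The next lemma discards a small set to obtain a stronger inequality on the rest, in the spirit of Nikishin (1970). We define $\nu$, $i^v$ and $K$ for $S_0$ as for a core, although $S_0$ may contain cut units.

**Lemma 3.** *If $\kappa\le n/(40(d+1))$, there is a set $S_0$ within one component of $G$ such that $|V\setminus S_0|\le4\kappa$ and $K(S_0)\le C\kappa$.*

*Proof.* For $u\in[0,1]^{V\times V}$ and $x$ feasible in Definition 2, let
$$\Phi(u,x)=\frac1n\sum_{v,w}\big(1-u_{vw}+u_{vw}\|x_v-x_w\|\big).$$
This function is continuous, affine in $u$, and concave in the Gram matrix of $x$. The variable $u$ ranges over a compact convex set, and the feasible Gram matrices form a convex set. The minimax theorem (Sion 1958) therefore gives $\min_u\sup_x\Phi=\sup_x\min_u\Phi=\kappa$.

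Fix a minimizing $u$. Taking $x=0$ gives $n^{-1}\sum_{v,w}(1-u_{vw})\le\kappa$. Hence
$$S_0=\Big\{v:\sum_wu_{vw}\ge3n/4\Big\}$$
omits at most $4\kappa$ vertices.

For $\phi\in\mathbb R^V$, put $g_v=n^{-1}\sum_wu_{vw}|\phi_v-\phi_w|$. Taking $x$ to be a multiple of $\phi$ gives $\sum_vg_v\le\kappa\|\nabla\phi\|$. For $v,v'\in S_0$ we have $\sum_w\min(u_{vw},u_{v'w})\ge n/2$. The triangle inequality through $w$ then gives $|\phi_v-\phi_{v'}|\le2(g_v+g_{v'})$. Choosing $v'$ to minimize $g$ on $S_0$, we obtain
$$\sum_{v\in S_0}|\phi_v-\phi_{v'}|\le4\kappa\|\nabla\phi\|.\tag{3}$$

Applied to indicators of components, (3) shows that $S_0$ lies in one component. Since $|S_0\cap\mathcal A|\ge n/(2(d+1))$, it also gives, for $s\in[-1,1]^{S_0}$,
$$\Big\langle\sum_vs_vi^v,\nabla\phi\Big\rangle=\sum_vs_v\big(\phi_v-\langle\nu,\phi\rangle\big)\le(2d+3)\,4\kappa\,\|\nabla\phi\| .$$
The vector $\sum_vs_vi^v$ is itself a gradient, so $K(S_0)\le C\kappa$. ∎

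**Lemma 4.** *If $\kappa\le n/(40(d+1))$, then $\sum_{r:\rho_r<\infty}\min(\rho_r^2,\kappa)\le C\kappa^2$.*

*Proof.* We bound the resistances to a well-chosen vertex $o$, and then compare the $\rho_r$ with them.

*Step 1: choosing $o$.* Take $S_0$ from Lemma 3, and let $t=\lceil\kappa/\sqrt n\rceil$. Partition the component of $S_0$ into connected pieces with between $t$ and $(d+1)t$ vertices. To do so, root a spanning tree and repeatedly detach a minimal descendant subtree with at least $t$ vertices. Merge any remainder into the last piece.

For a piece $P$ that meets $S_0$, let $m_P$ be the average of $i^v$ over $P\cap S_0$. Using independent random signs, one for each piece, in the definition of $K(S_0)$ gives
$$\sum_P|P\cap S_0|^2\,\|m_P\|^2\le C\kappa^2\le Cnt^2 .$$
Call $P$ full if at least half of its vertices are in $S_0$. Since $|V\setminus S_0|\le n/10$, the full pieces contain at least $0.8n$ vertices of $S_0$. They satisfy $\sum_{P\text{ full}}|P\cap S_0|\,\|m_P\|^2\le Cnt$.

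By Markov's inequality, at least $n/2$ vertices lie in pieces with $\|m_P\|^2\le Ct$. Within a piece, $\|i^v-m_P\|^2\le(d+1)t$. So these vertices have pairwise resistance at most $t_0:=Ct$. Let $o$ be one of them, and write $\Omega_v=\Omega(v,o)$, which is infinite outside the component of $o$. Note that $nt_0^2\le C\kappa^2$.

*Step 2: resistances to $o$.* Let $h_v=\min\{(\Omega_v-t_0)_+,\sqrt\kappa\}$ and $H=\sum_vh_v^2$. The function $h$ vanishes on at least half of $V$ and changes by at most $1$ along an edge. Hence
$$\|\nabla(h^2)\|^2\le\sum_{(a,r)\in G}(h_a+h_r)^2\le2dH .$$
If $H\ge\kappa^2$, then $x=h^2/\sqrt{2dH}$ is feasible in Definition 2 and takes values in $[0,1]$. This gives $\kappa\ge\sum_vx_v=\sqrt{H/(2d)}$. In all cases, therefore, $H\le2d\kappa^2$, and
$$\sum_v\min(\Omega_v^2,\kappa)\le2nt_0^2+2H\le C\kappa^2 .\tag{4}$$

*Step 3: comparison.* We claim that for every integer $m\ge1$,
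$$\#\{r:\ 512d^2m\le\rho_r<\infty\}\le(128d+1)\,\#\{v:\Omega_v\ge m\}.\tag{5}$$
Units $r$ with $\Omega_r\ge m$ are themselves counted on the right. So consider $r$ on the left with $\Omega_r<m$, and let its neighbors $a',a''$ attain $\rho=\rho_r$.

On the component of $G-r$ containing them, let $\psi$ be the potential with $\psi_{a'}=0$ and $\psi_{a''}=1$. Set $\psi=0$ elsewhere, including at $r$. Then $0\le\psi\le1$. On $G-r$, its gradient has squared norm $1/\rho$ and entries of size at most $1/\rho$. Exchanging $a'$ and $a''$ if necessary, assume that $\psi_o\le1/2$.

Some open interval $I\subset(3/4,1)$ of length $1/(4d)$ contains no value of $\psi$ at a neighbor of $r$. Follow a path in $G-r$ from $a''$ to $a'$, and stop at the first vertex $v^*$ where $\psi$ is at most the midpoint of $I$. Steps have size at most $1/\rho\le1/(16d)$. So $\psi\ge3/4$ along the stopped path, and $\psi_{v^*}$ is at distance at least $1/(16d)$ from $\mathbb R\setminus I$.

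The function $\chi_v=\operatorname{dist}(\psi_v,\mathbb R\setminus I)$ vanishes at $o$, at $r$, and at every neighbor of $r$. Hence $\|\nabla\chi\|^2\le1/\rho$ in $G$, and
$$\Omega_{v^*}\ge\frac{\rho}{256d^2}\ge2m .$$
Also $\Omega_{a''}<m+1$, and $\Omega_v$ changes by at most $1$ per step. The stopped path thus contains at least $m$ vertices with $m\le\Omega_v<2m$.

For each such $v$, let $J$ be the restriction of $i^v-i^o$ to the edges at $r$. Applying Cauchy–Schwarz separately to the edges at $r$ and to the other edges gives
$$\tfrac14\le\psi_v-\psi_o=\langle i^v-i^o,\nabla\psi\rangle\le\sqrt{2m/\rho}+\sqrt d\,\|J\| .$$
So $\|J\|^2\ge1/(64d)$. But $\|i^v-i^o\|^2<2m$, and the edge sets at different randomization units are disjoint. A given $v$ can therefore arise from at most $128dm$ units $r$. Each $r$ supplies at least $m$ such vertices, which proves (5).

Multiply (5) by $m$ and sum over $1\le m\le\sqrt\kappa$. This gives
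$$\sum_{r:\rho_r<\infty}\min(\rho_r^2,\kappa)\le Cn+C\sum_v\min(\Omega_v^2,\kappa),$$
and (4) completes the proof. ∎

### Proof of Theorem 2: Lower Bound

We use Le Cam's method with priors indexed by a sign $s\in\{+1,-1\}$. Suppose that $s\mu\ge\delta>0$ with probability at least $7/8$ under each prior. Suppose also that, for every fixed $\mathbf T$, the two laws of the data are within total variation distance $1/2$.

Under any design, an estimator then satisfies $s\hat\mu\le0$ with probability at least $1/4$ under one of the priors. It errs by at least $\delta$ with probability at least $1/8$, so
$$\mathfrak R(G,\Delta)\ge\delta/\sqrt8.\tag{6}$$

*Step 1: a slowly varying function.* Let $C_1$ be a large constant. If $\kappa\le C_1\sqrt n$, put $\psi=\mathbf 1_{\mathcal A}/\sqrt{|G|}$.

Otherwise take $\phi$ from Lemma 5, and let $m$ be a median of its values on $\mathcal R$. Then $\sum_v|\phi_v-m|\ge c\kappa$. Comparing each $r$ with one of its neighbors gives
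$$\sum_r|\phi_r-m|\le d\sum_a|\phi_a-m|+\sqrt n .$$
For large $C_1$, one of the functions $(\phi-m)_+/2$ and $(m-\phi)_+/2$ therefore has sum at least $c\kappa$ over $\mathcal A$, with $c$ independent of $C_1$. Call it $\psi$.

In both cases $0\le\psi\le1$, $\|\nabla\psi\|\le1$, $\sum_a\psi_a\ge c\kappa$, and $\psi$ vanishes on at least half of $\mathcal R$.

*Step 2: room for new edges.* Let $1\le k\le n_r/(34d)$. Choose a uniformly random set $\mathcal R_0$ of $k$ randomization units at which $\psi$ vanishes. Let $\mathcal A_0$ be the set of analysis units with no anchor to $\mathcal R_0$. Each analysis unit is excluded with probability at most $2dk/n_r\le1/17$. By Markov's inequality, we can fix a choice with
$$|\mathcal A_0|\ge n_a/2\ge17k,\qquad\sum_{a\in\mathcal A_0}\psi_a\ge\tfrac12\sum_a\psi_a .$$

*Step 3: hiding the unobserved neighbors.* Put $\eta=1/(8\pi d)$. Each construction below specifies $\theta$, a set $\mathcal R_1\subset\mathcal R_0$, and numbers $\omega_a\in[0,\eta]$ that do not depend on $s$. They satisfy $\theta_a-\theta_r=s\omega_a$ for $a\in\mathcal A_0$ and $r\in\mathcal R_1$, and all edge effects have size at most $\eta$. Complete the instance as follows.

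- Draw a uniform injection $\iota:\mathcal R_1\to\mathcal A_0$. Set $B_r(1)=\{\iota(r)\}$ for $r\in\mathcal R_1$, and $B_r(1)=\emptyset$ otherwise.
- Draw $M_+,M_-$ independently and uniformly from $\{1,\dots,8k\}$. Choose uniform disjoint subsets of $\mathcal A_0\setminus\iota(\mathcal R_1)$ of these sizes. Give their members labels $\zeta_a=+1$ and $\zeta_a=-1$ respectively, and set all other labels to $0$.
- Draw independent $U_a$ with density $f(u)=2\cos^2(\pi u)$ on $[-1/2,1/2]$. Choose $\alpha_a$ so that $Y_a(\mathbf 1)=U_a+\omega_a\zeta_a$.

Then $|\alpha_a|\le1/2+(d+2)\eta\le1$. The observed outcomes are
$$y_a=U_a+\omega_a\zeta_a^*-\sum_{r:(a,r)\in G}(1-T_r)(\theta_a-\theta_r),\tag{7}$$
where $\zeta^*$ is obtained from $\zeta$ by giving the label $-s$ to $\iota(r)$ for each control unit $r\in\mathcal R_1$.

Fix $\mathbf T$, and condition on $\theta$ and on the partners of the treated members of $\mathcal R_1$. Given its numbers of positive and negative labels, $\zeta^*$ is a uniform labeling of the rest of $\mathcal A_0$. Those numbers are $(M_+,M_-)$ with one coordinate increased by at most $k$. Such an increase changes their law by at most $1/8$ in total variation. Hence, when the observed partners agree, the two conditional laws of $\zeta^*$ are within $1/4$ of each other.

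*Step 4: the term $\Lambda(G)$.* Take
$$k=\lfloor n_r/(34d)\rfloor,\qquad\theta=s\eta\psi,\qquad\mathcal R_1=\mathcal R_0,\qquad\omega_a=\eta\psi_a .$$
Fix an injection $\iota_0:\mathcal R_0\to\mathcal A_0$. Set $B_r(0)=\{\iota_0(r)\}$ on $\mathcal R_0$, and $B_r(0)=\emptyset$ elsewhere. All resulting instances lie in $\mathcal M(G,0)$.

The realized graph has the same law for both signs. Given the same graph and the same $\zeta^*$, (7) shows that the two outcome laws differ by a translation $q\in\mathbb R^{\mathcal A}$ with
$$\|q\|^2\le4\eta^2d\,\|\nabla\psi\|^2\le4\eta^2d.$$
Since $\int((\sqrt f)')^2=\pi^2$, we have $\int(\sqrt{f(u+q_a)}-\sqrt{f(u)})^2du\le\pi^2q_a^2$. Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. The translation therefore costs at most $\pi\|q\|\le1/4$. Together with Step 3, the laws of the data are within $1/2$.

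The TTE satisfies
$$\frac{s\,n_a\mu}{\eta}=\sum_{(a,r)\in G}(\psi_a-\psi_r)+\sum_{r\in\mathcal R_0}\psi_{\iota(r)} .$$
The second sum has mean at least $c\kappa$. It is a sum of values in $[0,1]$ sampled without replacement, so its variance is at most its mean. For $n\ge n_0$, it exceeds half its mean with probability at least $7/8$.

The first sum is positive in the first case of Step 1. In the second case its size is at most $\sqrt{dn}$, which is less than a quarter of that mean once $C_1$ is large. Thus (6) gives $\mathfrak R(G,\Delta)\ge c\Lambda(G)$.

*Step 5: the term $\Delta$.* Let $k=\lfloor\Delta n_r/(34d^2)\rfloor$. If $k<128(d+1)^2$, then $\Delta\le C/n$, and Step 4 suffices.

Otherwise draw independent uniform signs $\sigma_r$ for $r\in\mathcal R_0$. Set $\gamma_r=\eta\sigma_r$ on $\mathcal R_0$, and set all other $\gamma_r$ and all $\beta_a$ to zero. Take
$$\mathcal R_1=\{r\in\mathcal R_0:\sigma_r=s\},\qquad\omega_a=\eta,\qquad B_r(0)=\emptyset .$$
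The degree drift is at most $k/n_r\le\Delta$.

For fixed $\mathbf T$, couple the two priors by keeping $\sigma_r$ for control units and reversing it for treated units. The treated members of $\mathcal R_1$ then agree, and their partners can be chosen to agree. The anchor sums in (7) also agree. By Step 3, the laws of the data are within $1/4$.

Finally,
$$\frac{s\,n_a\mu}{\eta}=s\sum_{r\in\mathcal R_0}\sigma_r\deg_G(r)+|\mathcal R_1|$$
has mean $k/2$ and variance at most $(d+1)^2k$. By Chebyshev's inequality it is at least $k/4$ with probability at least $7/8$. So (6) gives $\mathfrak R(G,\Delta)\ge c\Delta$.

In both constructions the full-control graph is nonrandom and does not depend on $s$. Revealing it therefore changes nothing. ∎

**Lemma 5.** *There is $\phi:V\to[-1,1]$ with $\|\nabla\phi\|\le1$ and $D(\phi):=n^{-1}\sum_{v,w}|\phi_v-\phi_w|\ge c\kappa$.*

*Proof.* Take a feasible $x$ with objective at least $\Lambda(G)/2$. We round it with a random Fourier feature (Rahimi and Recht 2007). Put $\tilde\phi_v=\sin(\langle g,x_v\rangle+\xi)$, where $g$ is standard Gaussian and $\xi$ is independent and uniform on $[0,2\pi]$. Since the sine is 1-Lipschitz, $\mathbb E\|\nabla\tilde\phi\|^2\le1$.

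With $t=\|x_v-x_w\|$ and $g_1$ standard normal,
$$\mathbb E|\tilde\phi_v-\tilde\phi_w|=\tfrac4\pi\,\mathbb E|\sin(tg_1/2)|\ge c\min(1,t).$$
For $t\le1$, the inequality follows by restricting to $1\le|g_1|\le2$. For $t\ge1$, it follows from $\mathbb E\sin^2(tg_1/2)=(1-e^{-t^2/2})/2$.

Hence $\mathbb ED(\tilde\phi)\ge c\kappa\,\mathbb E(1+\|\nabla\tilde\phi\|)$, and the same inequality holds for some realization. Divide that realization by $1+\|\nabla\tilde\phi\|$. ∎

### Proof of Corollary 1

By Theorem 2, it suffices to show that (b) is equivalent to $\Lambda(G)\to0$. For disjoint sets $U,W$ of at least $\epsilon n$ vertices, the definitions give
$$\Lambda(G)\ge2\epsilon^2\min\big(1,\sqrt{\Omega(U,W)}\big).$$
This proves one direction.

Conversely, suppose that $\Lambda(G)$ is bounded away from zero along a subsequence. Lemma 5 gives functions $\phi$ with $D(\phi)\ge\delta n$, for a fixed $\delta>0$. Let $U$ and $W$ consist of the $\lceil\delta n/32\rceil$ vertices with the smallest and the largest values of $\phi$. For large $n$, pairs meeting $U\cup W$ contribute at most $\delta n/2$ to $D(\phi)$. Hence $\min_W\phi-\max_U\phi\ge\delta/2$. Truncating $\phi$ at these two levels gives $\Omega(U,W)\ge\delta^2/4$, so (b) fails. ∎

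### Proof of Corollary 2

For connected $G$ and feasible $x$ with mean $\bar x$,
$$\frac1{n^2}\sum_{v,w}\|x_v-x_w\|^2=\frac2n\sum_v\|x_v-\bar x\|^2\le\frac2{n\lambda_2}.$$
So $\Lambda(G)\le\sqrt{2/(n\lambda_2)}$. With (1) and Theorem 2, this proves the first claim.

The torus has no cut vertex, and $\lambda_2=2-2\cos(2\pi/\ell)$. Hence $\Lambda(G)\le C\ell/\sqrt n$. The embedding
$$x_v=\frac{\ell}{2\pi\sqrt n}\Big(\cos\frac{2\pi v_1}\ell,\ \sin\frac{2\pi v_1}\ell\Big)$$
is feasible, has diameter less than $1$, and has average distance at least $c\ell/\sqrt n$. Since $\ell=n^{1/D}$, the second claim follows.

For the third claim, we use a result that Spielman and Teng (2007) establish in proving their planar eigenvalue bound. A planar graph of maximum degree $d$ admits unit vectors $u_v\in\mathbb R^3$ with $\sum_vu_v=0$ and $\sum_{(a,r)\in G}\|u_a-u_r\|^2\le8d$. The average of $\|u_v-u_w\|^2$ over pairs is $2$, and all distances are at most $2$, so the average distance is at least $1$. Taking $x=u/\sqrt{8d}$ gives $\Lambda(G)\ge1/\sqrt{8d}$. ∎

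### Proof of Corollary 3

Since there are no self-edges, $Z_{aa}$ is unbiased for $\tau_a$. These variables are bounded, and each shares assignments with at most $C$ others, so their average has variance at most $C/n$. The analysis of (2) is unchanged once $a$ is added to $N_a$ in Lemma 1.

For the lower bound, take $\tau\equiv0$, and also exclude from $\mathcal A_0$ the copies of the units in $\mathcal R_0$. The exclusion probability in Step 2 is then at most $2/17$, so the same choice of sets is possible. The remaining steps are unchanged. ∎
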